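# The Hardness of Evaluating Non-Hierarchical Monotone Queries on Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of evaluating *monotone* queries on tuple-independent probabilistic databases. These queries, taken Boolean and without constants, are the finite or infinite unions of conjunctive queries with disequalities. Call such a query *non-hierarchical* if one of its models receives no homomorphism from a hierarchical model. Our main result is that evaluation is #P-hard for every non-hierarchical monotone query, over any finite signature and in any arity. This holds even if all facts share one probability, given in the input. In particular, a monotone query is #P-hard whenever its homomorphism closure is unbounded. For monotone queries on unlabeled undirected graphs, the method gives a complete dichotomy: evaluation is in polynomial time if the query is unsatisfiable or holds on some matching, and is #P-hard otherwise. We also show that, unless FP = #P, no dichotomy between polynomial time and #P-hardness covers all monotone queries. One additional unary predicate yields a query of intermediate complexity.

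## 1. Introduction

A *tuple-independent database* (TID) is a finite set of facts, each present independently with a given probability. For a fixed Boolean query $Q$, *probabilistic query evaluation*, written $\mathrm{PQE}(Q)$, asks for the probability that $Q$ holds on an input TID. Dalvi and Suciu showed that a conjunctive query without self-joins is tractable if it is *hierarchical* and #P-hard otherwise [DS07]. They later classified all unions of conjunctive queries (UCQs) [DS12].

Amarilli and Ceylan [AC22] brought recursion into this picture. On signatures of arity two, they proved #P-hardness for every homomorphism-closed query that is *unbounded*, meaning not equivalent to a UCQ. They conjectured the same in higher arity, and asked what happens without closure under homomorphisms, for instance with disequalities.

Adding disequalities to infinite unions of conjunctive queries gives all *monotone* queries. This class contains Datalog with disequalities, path queries under simple-path semantics, and the failure of any subgraph-closed property. It poses a basic difficulty. A gadget reduction usually needs to know the value of the query on each possible world that it creates, and homomorphisms supply this knowledge. A monotone query can behave erratically on large worlds.

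Our main result is that the hierarchy condition remains a source of hardness for this whole class.

> Let $Q$ be a monotone Boolean query without constants, over any finite signature. If some model of $Q$ receives no homomorphism from a hierarchical model of $Q$, then $\mathrm{PQE}(Q)$ is #P-hard.

The query need not be connected, definable in any logic, or decidable. The theorem of [AC22] and its conjectured extension to all arities are special cases. We also obtain a dichotomy for the monotone queries that are closed under homomorphisms from their hierarchical models.

For unordered facts the method goes further. On $r$-uniform hypergraphs with $r\ge2$, every satisfiable monotone query that fails on all matchings is #P-hard. For $r=2$ all other monotone queries are tractable.

Finally, we show that the picture of [AC22] cannot extend to all monotone queries. There is a tractable monotone query with infinitely many minimal models. Moreover, if FP ≠ #P, some monotone query on graphs with one unary predicate is neither tractable nor #P-hard.

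The proof of the main result has two parts. The first is model-theoretic, and reduces any arity to a query with a two-element model. The second is algebraic. We copy this model along a highly symmetric graph, and use a difference of two counts to cancel the contribution of the uncontrolled worlds. What remains is a number of cliques multiplied by one coefficient, and symmetry shows that this coefficient is nonzero.

Sections 2 and 3 cover related work and preliminaries, and Section 4 states the results. Sections 5–7 prove the main theorem. Section 8 treats graphs and hypergraphs, Section 9 gives the two counterexamples, and Section 10 concludes.

## 2. Related Work

The closest work is [AC22]. Our coding of bipartite instances is modeled on theirs, as is the idea of choosing a tight edge of least weight. Amarilli [Ama23] strengthened their theorem to the case where all probabilities are $1/2$, still for homomorphism-closed queries of arity two. We do not subsume that result, because our common probability is part of the input. Kenig and Suciu [KS21] proved the UCQ dichotomy for probabilities in $\{0,1/2,1\}$. Restricted first-order queries with disequalities or negation are treated in [OH08, FO16].

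Our algebraic tools come from parameterized counting, following Curticapean, Dell and Marx [CDM17]. Roth, Schmitt and Wellnitz [RSW21] introduced *fractures* and evaluated their coefficients modulo $p$ using actions of $p$-groups. Edge-transitive graphs are used similarly in [DRSW19]. Peyerimhoff et al. [PRSSV21] completed the parameterized classification of counting $k$-edge subgraphs with a minor-closed property. Section 8 extends their criterion to subgraph-closed properties and gives #P-hardness, but does not recover their fine-grained bounds.

To isolate a coefficient in polynomial time, we compare two instances in the style of Cai, Fürer and Immerman [CFI92]. This use of their construction is due to Curticapean [Cur24]. We prove the versions of these tools that we need.

## 3. Preliminaries

**Database instances.** A *signature* is a finite set of predicates of positive arity. An *instance* $I$ is a finite set of facts, and $\mathrm{dom}(I)$ is the set of elements occurring in them. We write $I_v$ for the set of facts containing $v$, and $I\sqcup J$ for a union with disjoint domains. We write $J\to I$ if there is a homomorphism from $J$ to $I$. The *components* of an instance are obtained by connecting facts that share an element.

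A *root* of a component is an element occurring in all its facts. An instance is *rooted* if each component has a root. It is *hierarchical* if any two sets $I_u,I_v$ are disjoint or comparable under inclusion. Subinstances of hierarchical instances are hierarchical.

Hierarchical instances are rooted. Indeed, take $a$ in a component with $I_a$ maximal. If $a$ were not a root, some $b$ would occur both in a fact with $a$ and in a fact without $a$, forcing $I_b\supsetneq I_a$.

**Query languages.** A *query* is a Boolean function on instances that is invariant under isomorphism. Its *models* are the instances on which it holds. It is *monotone* if every superinstance of a model is a model. The *homomorphism closure* $Q^\uparrow$ holds on $I$ if $J\to I$ for some model $J$ of $Q$. If $Q$ is written as a union of satisfiable conjunctive queries with disequalities, then $Q^\uparrow$ is obtained by erasing the disequalities. We count the two constant queries as UCQs.

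We use the same terms for $r$-uniform hypergraphs, whose facts are sets of $r$ vertices. Undirected graphs are the case $r=2$, so isolated vertices play no role. A *matching* is a possibly empty set of pairwise disjoint hyperedges.

**Probabilistic query evaluation.** A TID is an instance with a rational probability on each fact. A *possible world* is drawn by keeping the facts independently. The problem $\mathrm{PQE}(Q)$ asks for the probability that this world satisfies $Q$. We define #P-hardness by polynomial-time Turing reductions.

**Problems.** Let $\#_Q(G,k)$ be the number of subinstances of $G$ that have $k$ facts and satisfy $Q$. The problem $\mathrm{Count}(Q)$ is to compute it from $G$ and $k$. For a fixed instance $I$, the problem $\mathrm{Count}(Q,I)$ is the restriction to instances $G$ given with a homomorphism to $I$.

If all facts of $G$ have probability $\theta$, then $Q$ has probability $\sum_k\#_Q(G,k)\,\theta^k(1-\theta)^{|G|-k}$. By interpolation, $\mathrm{Count}(Q)$ is therefore solvable in polynomial time with an oracle for $\mathrm{PQE}(Q)$ on such TIDs.

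A *reduction* between counting problems with a parameter is a polynomial-time Turing reduction whose oracle calls have parameter polynomial in the input parameter. A problem is *hard* if counting the $n$-cliques of a graph reduces to it, with $n$ as parameter. Hard problems are #P-hard [Val79] and #W[1]-hard [FG04].

A fixed set of certain facts can be simulated in our reductions.

**Lemma 3.1.** *Let $D$ and $G$ be instances, and let $\tau$ map the facts of $G$ injectively to facts outside $D$. The number of $X\subseteq G$ with $|X|=k$ and $D\cup\tau(X)\models Q$ is*
$$\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\;\#_Q\bigl(D'\cup\tau(G),\,k+|D|\bigr).$$

*Proof.* A model $Y\subseteq D\cup\tau(G)$ with $k+|D|$ facts is counted for the sets $D'\supseteq Y\cap D$. Their signs add up to $1$ if $D\subseteq Y$, and to $0$ otherwise. ∎

## 4. Result Statement

**Definition 4.1.** A monotone query $Q$ is *non-hierarchical* if it has a model $I$ such that no hierarchical instance $J\to I$ satisfies $Q$. We call $I$ a *witness*.

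For a conjunctive query, this says that its core is not hierarchical. Our main result is the following.

**Theorem 4.2.** *Let $Q$ be a non-hierarchical monotone query over any signature, with witness $I$. Then $\mathrm{Count}(Q,I)$ is hard. Hence $\mathrm{PQE}(Q)$ is #P-hard, even on TIDs whose facts share one probability given in the input.*

**Example 4.3.** Take any nonempty family of non-hierarchical instances, and ask whether the input contains an isomorphic copy of one of them. This query has no hierarchical model, so it is #P-hard. One case is the existence of a simple path with label in $L$, for any nonempty set $L$ of words of length at least three. Another is the existence of a cycle of length at least three when edge directions are ignored. The homomorphism closure of that query only tests whether an edge exists, so it gives no indication of hardness.

To relate the theorem to boundedness, we use a standard fact, which also follows from results on tree-depth [NO06].

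**Lemma 4.4.** *Over a fixed signature, there are finitely many hierarchical instances up to homomorphic equivalence.*

*Proof.* We use induction on the maximal arity. The class of an instance is determined by the set of classes of its components, so consider a connected instance with root $a$. There are finitely many possibilities for the facts whose only element is $a$, which settles arity one. In each other fact, delete the occurrences of $a$ and record their positions in the predicate. This gives a hierarchical instance over a fixed signature of smaller arity. Its class and the facts on $a$ alone determine the class of the original instance. ∎

Dalvi and Suciu [DS12] proved that, for every UCQ, evaluation is in FP or #P-hard. The UCQs on the tractable side of their classification are called *safe*.

**Corollary 4.5.** *Let $Q$ be a monotone query over any signature.*

1. *If $Q^\uparrow$ is not equivalent to a UCQ, then $\mathrm{PQE}(Q)$ is #P-hard.*
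2. *Suppose that $I\models Q$ whenever $J\to I$ for a hierarchical model $J$ of $Q$. Then either $Q$ is equivalent to a safe UCQ and $\mathrm{PQE}(Q)$ is in FP, or $\mathrm{PQE}(Q)$ is #P-hard.*

*Proof.* If $Q$ is non-hierarchical, apply Theorem 4.2. Otherwise, $Q^\uparrow$ holds exactly on the instances that receive a homomorphism from a hierarchical model of $Q$. By Lemma 4.4 it is a UCQ. This proves (1). Under the assumption of (2) we also have $Q=Q^\uparrow$, and [DS12] applies. ∎

The class in (2) contains all homomorphism-closed queries, the queries of Example 4.3, and arbitrary unions of these. For unordered facts we prove more.

**Theorem 4.6.** *Let $r\ge2$, and let $Q$ be a monotone query on $r$-uniform hypergraphs. If $Q$ has a model and no matching is a model, then $\mathrm{Count}(Q)$ is hard and $\mathrm{PQE}(Q)$ is #P-hard. If $r=2$, then $\mathrm{PQE}(Q)$ is in FP in all other cases.*

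Some restriction on the query or the signature is necessary in these dichotomies.

**Theorem 4.7.** *Assume FP ≠ #P. There is a monotone query $Q$ on undirected graphs with one unary predicate, decidable in polynomial time, such that $\mathrm{PQE}(Q)$ is neither in FP nor #P-hard.*

**Effectiveness and uniformity.** Each reduction and algorithm uses a finite amount of information about the fixed query. We do not claim that this information can be computed from a description of the query. Any other values of the query that a reduction needs are obtained from its oracle.

**Proof outline.** We first assume that no *rooted* model maps to the witness. Section 5 then produces a query of arity two with a minimal two-element model. Section 6 shows that hardness follows when a certain coefficient is nonzero. Section 7 verifies this condition, and removes the initial assumption by induction on the arity.

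## 5. Finding a Minimal Tight Link

**Definition 5.1.** A pair $(Q,I)$ is *tight* if $Q$ is monotone, $I\models Q$, and no rooted instance $J\to I$ satisfies $Q$.

A *link* of *weight* $d\ge1$ is an instance $E$ on two elements $\mathsf l,\mathsf r$. It consists of binary facts $M_1(\mathsf l,\mathsf r),\dots,M_d(\mathsf l,\mathsf r)$ and any number of unary facts, all with different predicates. The elements of an instance $X\to E$ are *left* or *right* according to their image. We call $X$ *light* if no two of its elements are joined by all $d$ binary facts.

This section proves the following.

**Theorem 5.2.** *For every tight pair $(Q,I)$ there is a tight pair $(Q',E)$ such that $E$ is a link, $\mathrm{Count}(Q',E)$ reduces to $\mathrm{Count}(Q,I)$, and no light instance $X\to E$ satisfies $Q'$.*

We obtain links by treating two sets of elements as the two ends of an edge.

**Definition 5.3.** Let $U,V\subseteq\mathrm{dom}(J)$ be disjoint, with some fact of $J$ meeting both. Let $D$ consist of the facts meeting neither. For each other fact $F$, take a new predicate $P_F$. The link $E$ of $(J,U,V)$ contains $P_F(\mathsf l)$ if $F$ meets only $U$, contains $P_F(\mathsf r)$ if $F$ meets only $V$, and contains $P_F(\mathsf l,\mathsf r)$ otherwise.

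Define a translation $\tau$ of facts as follows, where pairs denote fresh elements:

- $\tau(P_F(x))$ is $F$ with each $w\in U\cup V$ replaced by $(w,x)$;
- $\tau(P_F(x,x'))$ is $F$ with each $u\in U$ replaced by $(u,x)$ and each $v\in V$ by $(v,x')$.

The *coding* of an instance $X$ over the new predicates is $J[X]=D\cup\tau(X)$.

The map $\tau$ is injective and its image avoids $D$. Moreover, $J[X]\to J$ and $J[E]\cong J$. The next proposition chooses $J$, $U$ and $V$ so that codings of rooted instances violate the query.

**Proposition 5.4.** *For every tight pair $(Q,I)$ there is a tight pair $(Q',E)$ such that $E$ is a link and $\mathrm{Count}(Q',E)$ reduces to $\mathrm{Count}(Q,I)$. If $I$ is a light instance over a link of weight $d$, then $E$ can be taken of weight less than $d$.*

*Proof.* An *anchoring* of an instance $J$ is a map $\alpha:\mathrm{dom}(J)\to\mathrm{dom}(J)$ such that $\alpha\circ\alpha=\alpha$ and every fact containing $w$ also contains $\alpha(w)$. Its values are the *anchors*. The *anchor graph* joins two distinct anchors when they occur in a common fact. If this graph has no edge, then $J$ is rooted: every fact contains exactly one anchor, and facts sharing an element contain the same one.

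*Choosing the model.* Consider triples $(J,\alpha,Z)$ such that:

- $J\to I$ is a model of $Q$ with anchoring $\alpha$;
- $Z$ is a set of anchors whose deletion turns the anchor graph into a disjoint union of stars, where an isolated vertex counts as a star.

One such triple is $(I,\mathrm{id},\mathrm{dom}(I))$. Let $t$ be the largest number of edges in one of these stars, or $0$ if there is none, and let $s$ be the number of stars with $t$ edges. Choose a triple that minimizes $(|Z|,t,s)$ lexicographically.

Suppose $t=0$. Then $Z\neq\emptyset$, since $J$ is not rooted by tightness. Remove one anchor from $Z$. All edges that reappear contain this anchor, so we get a valid triple with smaller $|Z|$, a contradiction.

Thus $t\geq1$. Take a star with center $z$ and leaves $y_1,\dots,y_t$, and set
$$U=\alpha^{-1}(\{z,y_2,\dots,y_t\}),\qquad V=\alpha^{-1}(\{y_1\}).$$
A fact meeting both sets contains $y_1$ and one of $z,y_2,\dots,y_t$. The leaves are pairwise nonadjacent, so
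$$\text{every fact meeting both } U \text{ and } V \text{ contains } z \text{ and } y_1. \tag{1}$$

Let $E$ be the link of $(J,U,V)$, and put $Q'(X)=Q(J[X])$. This is a monotone query with model $E$. Since $J[X]\to J\to I$, Lemma 3.1 reduces $\mathrm{Count}(Q',E)$ to $\mathrm{Count}(Q,I)$.

*Tightness.* Let $X\to E$ be rooted, and choose a root in each component. We define an anchoring of $J[X]$. Elements inherited from $\mathrm{dom}(J)\setminus(U\cup V)$ keep their anchors. For the other elements:

- If $x$ is a left root, then $(u,x)$ gets anchor $(\alpha(u),x)$. For each neighbor $x'$ of $x$, every $(v,x')$ gets anchor $(z,x)$.
- If $x$ is a right root, then $(v,x)$ gets anchor $(y_1,x)$. So does every $(u,x')$, for each neighbor $x'$ of $x$.

An element $x'$ other than the chosen root $x$ of its component occurs only in binary facts with $x$. Hence (1) shows that this is an anchoring.

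Delete from the new anchor graph the members of $Z$ that occur in it. Each remaining edge projects to an edge of the old graph outside $Z$. Therefore the inherited anchors form a subgraph of the old stars other than the chosen one, and none of them is adjacent to a new anchor.

New anchors belonging to different roots share no fact. Those of a left root form a subgraph of the star on $z,y_2,\dots,y_t$, and that of a right root is isolated. We again have a union of stars. None has more than $t$ edges, and fewer than $s$ have exactly $t$. By minimality, $J[X]$ is not a model. Thus $(Q',E)$ is tight.

*Weight.* By (1), the weight of $E$ is the number of facts of $J$ containing both $z$ and $y_1$. Suppose that $I$ is light over a link of weight $d$. A homomorphism $J\to I$ sends these facts injectively to binary facts on one pair of elements, so there are fewer than $d$. ∎

*Proof of Theorem 5.2.* Consider the tight pairs $(Q',E)$ where $E$ is a link and $\mathrm{Count}(Q',E)$ reduces to $\mathrm{Count}(Q,I)$. They exist by Proposition 5.4. Choose one of least weight.

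Suppose that a light instance $I'\to E$ satisfies $Q'$. Then $(Q',I')$ is tight, and $\mathrm{Count}(Q',I')$ reduces to $\mathrm{Count}(Q',E)$. Applying Proposition 5.4 to $(Q',I')$ gives a link of smaller weight, a contradiction. ∎

## 6. Hardness with Nonzero Coefficients

In this section we fix a link $E$ and an arbitrary query $Q$ over its signature. We first adapt the fractures of [RSW21] to instances.

**Definition 6.1.** A *fracture* $\pi$ of an instance $H\to E$ consists of a partition $\pi_v$ of $H_v$ for each element $v$. The instance $H^\pi$ is obtained by replacing each $v$ with one fresh element per block of $\pi_v$, used in the facts of that block. We write $\rho\le\pi$ if each $\rho_v$ refines $\pi_v$. The greatest fracture $\top$ satisfies $H^\top\cong H$.

A *pattern* is a pair $(H,C)$ of instances mapping to $E$, where $H$ is connected and nonempty and $C$ has only unary facts. Its *coefficients* are the unique integers $c(\rho)$ such that, for all fractures $\pi$ of $H$,
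$$[\,H^\pi\sqcup C\models Q\,]=\sum_{\rho\le\pi}c(\rho). \tag{2}$$
Here the bracket is $1$ if the condition holds and $0$ otherwise.

Our patterns will have the following shape.

**Definition 6.2.** Let $p$ be an odd prime and let $N\ge p$ be a power of $p$. The *left* vertices of the graph $W_N$ are the vectors of $(\mathbb Z/N)^p$ with coordinate sum $0$. Its *right* vertices are those with sum $1$. A left vertex $x$ is adjacent to $x+e_1,\dots,x+e_p$, where the $e_i$ are the unit vectors.

A pattern $(H,C)$ is *on* $W_N$ if the elements of $H$ are the vertices of $W_N$, and two of them share a fact exactly when they are adjacent.

The graph $W_N$ is $p$-regular, with $N^{p-1}$ vertices on each side. It is connected because the vectors $e_i-e_j$ generate all vectors of sum $0$.

**Theorem 6.3.** *Fix an odd prime $p$. Suppose that, given a power $N\ge p$ of $p$, one can compute a pattern on $W_N$ with $c(\top)\ne0$, in time polynomial in $N$ with an oracle for $\mathrm{Count}(Q,E)$. Then $\mathrm{Count}(Q,E)$ is hard.*

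The instance $C$ may grow with $N$, so Lemma 3.1 is too costly for it. We treat it separately.

**Lemma 6.4.** *Given $G\to E$, an integer $k$, and $C\to E$ with only unary facts, one can count the $X\subseteq G$ with $|X|=k$ and $X\sqcup C\models Q$ in polynomial time, using calls to $\mathrm{Count}(Q,E)$ with parameter $k+|C|$.*

*Proof.* Put $K=k+|C|$. Consider the instances $D\to E$ with at most $|C|$ facts, all unary. The isomorphism type of $D$ is given by the number of elements carrying each set of unary predicates. Hence there are polynomially many types.

Let $a(D)$ count the $X\subseteq G$ with $|X|=K-|D|$ and $X\sqcup D\models Q$. This depends only on the type of $D$, and
$$\#_Q(G\sqcup D,K)=\sum_{D'\subseteq D}a(D').$$
The number of subinstances of each type is computed by dynamic programming over the elements of $D$. We can thus solve for all $a(D)$ in order of increasing $|D|$, and return $a(C)$. ∎

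A *constraint system* on $H$ gives a finite set $A_v$ of values to each element $v$, and a set of allowed pairs of values to each binary fact. Let $\mathrm{sol}$ be the number of ways to assign values to the elements so that all binary facts receive allowed pairs.

**Proposition 6.5.** *Fix $\Delta$. Given a pattern $(H,C)$ with $|H_v|\le\Delta$ for all $v$, and a constraint system on $H$, one can compute $c(\top)\cdot\mathrm{sol}$ in polynomial time, using calls to $\mathrm{Count}(Q,E)$ with parameter $|H|+|C|$.*

*Proof.* Put $m=|H|$. Let $S_v$ be the set of maps $s:H_v\to\{1,-1\}$ whose values have product $1$. A *copy* of $v$ is a triple $(v,a,s)$ with $a\in A_v$ and $s\in S_v$.

For $T\subseteq H$, put $\varepsilon_F=-1$ if $F\in T$ and $\varepsilon_F=1$ otherwise. For each $F\in H$, the instance $G_T$ contains every fact obtained by replacing the elements of $F$ with copies such that:

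- the product of the signs $s(F)$ of these one or two copies is $\varepsilon_F$;
- if $F$ is binary, their values form an allowed pair for $F$.

We say that these facts have *color* $F$. The instance $G_T$ has polynomial size, and $G_T\to H\to E$.

Let $n_T$ count the $X\subseteq G_T$ with $|X|=m$ and $X\sqcup C\models Q$. It is computable by Lemma 6.4. Fixing any $F_0\in H$, it suffices to prove
$$n_\emptyset-n_{\{F_0\}}=2^{1-m}\Bigl(\prod_v|S_v|\Bigr)\,c(\top)\cdot\mathrm{sol}. \tag{3}$$

*Subinstances that miss a color.* Let $F\ne F'$ share an element $v$. Negating $s(F)$ and $s(F')$ in all copies of $v$ gives a color-preserving isomorphism $G_{\{F\}}\cong G_{\{F'\}}$. Since $H$ is connected, there is such an isomorphism $G_{\{F_0\}}\cong G_{\{F\}}$ for every $F$.

Now fix $K\subsetneq H$ and choose $F\notin K$. The instances $G_{\{F\}}$ and $G_\emptyset$ have the same facts with colors in $K$. Thus the subinstances whose set of colors is $K$ contribute equally to $n_\emptyset$ and $n_{\{F_0\}}$.

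*Subinstances that use each color once.* Such a subinstance is described by a map $\varphi$ that selects a copy of $v$ for each pair $(v,F)$ with $F\in H_v$, subject to the two conditions above. It is isomorphic to $H^\pi$, where $\pi_v$ groups the facts that use the same copy of $v$. We have $\rho\le\pi$ exactly when $\varphi$ is constant on the blocks of $\rho$. By (2), these subinstances contribute
$$\sum_\rho c(\rho)\cdot\mathrm{sol}_\rho\cdot b_T(\rho)$$
to $n_T$. Here $\mathrm{sol}_\rho$ counts the valid choices of one value per block, and $b_T(\rho)$ counts the valid choices of one sign map per block. The first number does not depend on $T$, and $\mathrm{sol}_\top=\mathrm{sol}$.

If $\chi$ is the product of the signs on $F$, the indicator of its sign condition is $(1+\varepsilon_F\chi)/2$. Expanding the product of these indicators gives
$$b_T(\rho)=2^{-m}\sum_{Y\subseteq H}\Bigl(\prod_{F\in Y}\varepsilon_F\Bigr)\prod_v\prod_{B\in\rho_v}\Bigl(\sum_{s\in S_v}\prod_{F\in B\cap Y}s(F)\Bigr).$$
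The innermost sum is $|S_v|$ if $B\cap Y$ is empty or equals $H_v$. Otherwise it is $0$, as one sees by negating one sign inside $B\cap Y$ and one outside.

Only the sets $Y$ containing $F_0$ remain in $b_\emptyset(\rho)-b_{\{F_0\}}(\rho)$, each with a factor $2$. Consider a nonzero term. If some fact of $Y$ contains $v$, then $H_v\subseteq Y$ and $\rho_v$ has one block. By connectivity, $Y=H$ and $\rho=\top$. This proves (3). ∎

*Proof of Theorem 6.3.* We use the standard encoding of cliques on a grid, as in [Gro07]. To count the $n$-cliques of a graph with at least $n\ge1$ vertices, take the least power $N>n$ of $p$ and compute the pattern. Each of its elements lies in at most $p|E|$ facts. For $1\le i,j\le n$, put
$$x_{i,j}=i e_1+j e_2-(i+j)e_3,\qquad y_{i,j}=x_{i,j}+e_3 .$$
These are distinct vertices of $W_N$. The vertex $x_{i,j}$ is adjacent to $y_{i,j}$, to $y_{i+1,j}$ if $i<n$, and to $y_{i,j+1}$ if $j<n$.

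The values of $x_{i,j}$ and $y_{i,j}$ are the pairs $(a,b)$ of vertices of the input graph with $a=b$ if $i=j$, and with $a$ adjacent to $b$ otherwise. All other elements have a single value. We require:

- equal pairs at $x_{i,j}$ and $y_{i,j}$;
- equal first entries at $x_{i,j}$ and $y_{i,j+1}$;
- equal second entries at $x_{i,j}$ and $y_{i+1,j}$.

The other edges are unconstrained. A solution assigns $(a_i,a_j)$ to position $(i,j)$, where $a_1,\dots,a_n$ is an ordered clique. Thus $\mathrm{sol}$ is $n!$ times the number of $n$-cliques.

Proposition 6.5 gives $c(\top)\cdot\mathrm{sol}$. Applied with singleton value sets and no constraints, it gives $c(\top)$, and we divide. All oracle parameters are polynomial in $n$. ∎

## 7. Hardness with Minimal Tight Links

We now prove Theorem 4.2. To find nonzero coefficients, we use the symmetry of $W_N$.

Let $\Gamma_N$ be the group generated by the cyclic shift of coordinates and the translations by vectors of sum $0$. Its order is $pN^{p-1}$, a power of $p$. It preserves the two sides of $W_N$ and is transitive on edges. Consequently, the stabilizer of a vertex has order $p$ and permutes its $p$ edges cyclically. As $p$ is prime, the only partitions of these edges that the stabilizer preserves are the single block and the partition into singletons.

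If $\Gamma_N$ acts on $H$ by automorphisms, then it acts on the fractures of $H$. We call the fixed fractures *invariant*.

**Lemma 7.1.** *Let $(H,C)$ be a pattern such that $\Gamma_N$ acts on $H$ by automorphisms. For each invariant fracture $\pi$,*
$$[\,H^\pi\sqcup C\models Q\,]\equiv\sum_{\rho\le\pi,\ \rho\text{ invariant}}c(\rho)\pmod p .$$

*Proof.* The action preserves the order on fractures and the left side of (2), so it preserves $c$. Group the sum in (2) into orbits. Every orbit with more than one member has size divisible by $p$. ∎

**Proposition 7.2.** *If $(Q,I)$ is tight, then $\mathrm{Count}(Q,I)$ is hard.*

*Proof.* By Theorem 5.2, we may assume that $I$ is a link $E$, of weight $d$, and that no light instance satisfies $Q$. We verify the hypothesis of Theorem 6.3 with $p=3$.

Let $H$ be the union of the copies of $E$ placed on all edges of $W_N$, from left to right. The group $\Gamma_N$ acts on $H$, and $H\models Q$ by monotonicity. An invariant fracture is determined by its partitions at one left vertex and one right vertex, so their number is bounded independently of $N$. Using the oracle to evaluate $Q$, we find an invariant fracture $\pi$ that is minimal with $H^\pi\models Q$.

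We determine the shape of $H^\pi$. It maps to $E$, so it is neither light nor rooted. As it is not light, the $d$ facts of some edge of $W_N$ lie in a common block at each end of that edge. By invariance, this holds for every edge. Hence $\pi$ induces a partition of the $p$ edges at each vertex. This partition is a single block or consists of singletons, and the same case occurs at all vertices of one side.

Suppose that the edges are separated at the left vertices. A unary fact at such a vertex is fixed by the stabilizer, so its block is fixed too. That block contains no edge, since it would otherwise contain all $p$. Thus the left end of each edge in $H^\pi$ occurs only in the $d$ facts of that edge. Every component with a binary fact then has its right element as a root, and the other components have one element. So $H^\pi$ is rooted, a contradiction. The same argument applies on the right.

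Therefore, at every vertex, all binary facts lie in one block. It follows that $H^\pi\cong H'\sqcup C$ for a pattern $(H',C)$ on $W_N$, where $C$ consists of the unary facts in the other blocks. By invariance of $\pi$, the group $\Gamma_N$ acts on $H'$.

An invariant fracture $\rho\neq\top$ of $H'$ defines an invariant fracture of $H$ strictly below $\pi$, whose instance is $(H')^\rho\sqcup C$. By minimality, this instance violates $Q$. Apply Lemma 7.1 to $(H',C)$. By induction on the order, $c(\rho)\equiv0\pmod p$ for all invariant $\rho\ne\top$. Hence $c(\top)\equiv1\pmod p$, and Theorem 6.3 applies. ∎

It remains to pass from rooted instances to hierarchical ones.

*Proof of Theorem 4.2.* We use induction on the maximal arity. In arity one all instances are hierarchical, so no witness exists. In general, if $(Q,I)$ is tight, we apply Proposition 7.2.

Otherwise, choose a rooted model $J\to I$ with the fewest non-hierarchical components. Since $I$ is a witness, $J$ has such a component $K$. Let $a$ be a root of $K$. Let $D$ consist of $J\setminus K$ and the facts whose only element is $a$.

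For each $F\in J\setminus D$, list its distinct elements other than $a$ in a tuple $\bar w_F$, and take a new predicate $P_F$ of that length. The new signature has smaller maximal arity. Let $\tau(P_F(\bar x))$ be $F$ with $\bar w_F$ replaced by $\bar x$, where the elements of $\bar x$ are taken outside $\mathrm{dom}(J)$ by renaming. Define
$$Q'(X)=Q\bigl(D\cup\tau(X)\bigr),\qquad I'=\{P_F(\bar w_F):F\in J\setminus D\}.$$
Then $Q'$ is a monotone query with model $I'$.

A homomorphism $X\to I'$ extends, by the identity on $a$ and $\mathrm{dom}(D)$, to a homomorphism $D\cup\tau(X)\to J$. This extension sends $\tau(P_F(\bar x))$ to $F$. Hence the translated fact determines $F$ and then $\bar x$, so $\tau$ is injective on $X$. By Lemma 3.1, $\mathrm{Count}(Q',I')$ reduces to $\mathrm{Count}(Q,I)$.

Suppose that $X\to I'$ is hierarchical. In $D\cup\tau(X)$, the component of $a$, if present, is hierarchical: $a$ lies in all its facts, and the other elements occur as in $X$. So $D\cup\tau(X)$ is rooted, maps to $I$, and has fewer non-hierarchical components than $J$. It therefore violates $Q$. Thus $I'$ is a witness for $Q'$, and $\mathrm{Count}(Q',I')$ is hard by induction. ∎

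## 8. Undirected Graphs and Hypergraphs

This section proves Theorem 4.6. To use the previous sections, let $\widetilde Q$ be the query on one $r$-ary predicate that discards facts with repeated elements, forgets the order of the others, and applies $Q$.

Let $I$ be obtained from a hypergraph by ordering each hyperedge. If $X\to I$, then each fact of $X$ has $r$ distinct elements, and no two facts have the same set of elements. Hence $\mathrm{Count}(\widetilde Q,I)$ reduces to $\mathrm{Count}(Q)$.

*Proof of Theorem 4.6, hardness.* Assume that $Q$ has a model and that no matching is a model. If $Q$ has no rooted model, order the hyperedges of any model to get $I$. Then $(\widetilde Q,I)$ is tight and Proposition 7.2 applies. So assume that a rooted model exists. We use induction on $r$.

For $r=2$, the rooted model is a disjoint union of stars. Choose an odd prime $p$ such that it embeds into $p$ disjoint stars with $p$ edges each. Let $E$ be a single binary fact, let $H$ be $W_N$ directed from left to right, and let $C=\emptyset$.

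There are four invariant fractures, since on each side the vertices are all kept whole or all split into leaves. Splitting both sides gives a matching, which violates $Q$. The other three instances contain $p$ disjoint stars with $p$ edges each, or are $W_N$ itself. For $W_N$ to contain such stars too, it suffices that $N\ge p^2$, since the centers $3i(e_1-e_2)$ with $0\le i<p$ then have disjoint neighborhoods. For these $N$, Lemma 7.1 gives
$$c(\top)\equiv1-1-1+0\not\equiv0\pmod p .$$
The reduction of Theorem 6.3 uses only $N>n$, and cliques of size $n<p$ can be counted directly. So $\mathrm{Count}(\widetilde Q,E)$ is hard.

For $r\ge3$, choose a rooted model with the fewest components having two or more hyperedges. Let $K$ be such a component, with root $a$, and let $D$ be the rest of the model. By minimality, the disjoint union of $D$ and a matching is never a model. On $(r-1)$-uniform hypergraphs $X$ avoiding $a$, define
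$$Q_1(X)=Q\bigl(D\sqcup\{e\cup\{a\}:e\in X\}\bigr).$$
This monotone query has a model. If no matching satisfies it, we conclude by induction and Lemma 3.1.

Otherwise, $Q$ holds on the disjoint union of $D$ and some hyperedges that pairwise meet exactly in $a$. For a graph $X$, let $X^+$ add $r-2$ private vertices to each edge, and put $Q_2(X)=Q(D\sqcup X^+)$. This monotone graph query holds on a star and on no matching. We conclude by the case $r=2$ and Lemma 3.1. ∎

*Proof of Theorem 4.6, tractability.* Let $r=2$. The unsatisfiable query is trivial, so suppose that a matching with $k$ edges is a model. We compute the probability of violating $Q$.

Order the input edges, and build a maximal matching of each world greedily in this order. In a violating world it has fewer than $k$ edges, so we can enumerate the candidates $\mu$. The greedy matching equals $\mu$ exactly when the edges of $\mu$ are present and every other edge that meets no earlier edge of $\mu$ is absent. This event fixes some edges and leaves the rest independent. Condition on it, and on each of the boundedly many choices of edges inside the vertex set $S$ of $\mu$.

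All remaining edges meet $S$, and the vertices outside $S$ choose their neighborhoods in $S$ independently. Up to isomorphism, the world is determined by the graph on $S$ and the vector counting the vertices with each nonempty neighborhood. This vector has bounded dimension, so dynamic programming computes its distribution in polynomial time.

For each graph on $S$, the vectors that give a model form an upward-closed set. By Dickson's lemma it has finitely many minimal members, which we build into the algorithm. We then sum the probabilities of the other vectors. ∎

## 9. Limits of the Dichotomy Results

**A tractable recursive query.** Corollary 4.5 assumes that $Q^\uparrow$ is unbounded. It is not enough that $Q$ itself has infinitely many minimal models.

**Proposition 9.1.** *Let $Q$ hold on a directed graph if some vertex has two distinct out-neighbors or there is a directed cycle, possibly a loop. Then $Q$ is monotone and has infinitely many minimal models, and $\mathrm{PQE}(Q)$ is in FP.*

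*Proof.* Monotonicity is clear, and every directed cycle is a minimal model. Let $q_v$ be the probability that no edge leaves $v$. For $w\ne v$, let $q_{vw}$ be the probability that $(v,w)$ is the only edge leaving $v$.

Add a sink, and direct to it each vertex that has no outgoing edge. The violating worlds become exactly the spanning trees directed toward the sink. By the directed matrix-tree theorem [Tut48], their total probability is $\det L$, where $L_{vv}=q_v+\sum_{w\ne v}q_{vw}$ and $L_{vw}=-q_{vw}$. ∎

**A query of intermediate complexity.** We turn to Theorem 4.7, and call the unary facts *marks*. Let $g(0)=1,g(1),g(2),\dots$ be a sequence in $\mathbb N\cup\{\infty\}$ that increases strictly until it reaches $\infty$, if it ever does, and then stays there. The monotone query $Q_g$ holds if there are two marks, or if for some $j$ more than $g(j)$ vertices lie within distance $j$ of a marked vertex.

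For a strictly increasing finite sequence $\gamma=(\gamma_0,\dots,\gamma_j)$ of integers with $\gamma_0=1$, let $\gamma^\infty$ be its continuation by $\infty$. Let $\gamma^+$ be its continuation by steps of $1$.

**Lemma 9.2.** *For every such $\gamma$, the problem $\mathrm{PQE}(Q_{\gamma^\infty})$ is in FP and the problem $\mathrm{PQE}(Q_{\gamma^+})$ is #P-hard.*

*Proof.* A world violating $Q_{\gamma^\infty}$ either has no mark, or has one mark whose ball of radius $j$ has at most $\gamma_j$ vertices. Enumerate the mark and the possible induced subgraphs on that ball which respect the bounds. Each choice fixes all marks and the edges inside the ball, and forbids the edges leaving it from vertices at distance less than $j$. These polynomially many events are disjoint, and their probabilities are explicit products.

For $Q_{\gamma^+}$, we may assume $j\ge1$. We reduce from counting the Hamiltonian paths that start at a given vertex $b$ of an $n$-vertex graph $G$, which is #P-hard [Val79, LOT03]. With probability $1$, add a path $a_0,\dots,a_j=b$ whose other vertices are new, a mark on $a_0$, and $\gamma_j-j-1$ new leaves adjacent to $a_{j-1}$. Give each edge of $G$ probability $1/2$. Attach to each vertex of $G$ a pendant edge with probability $\theta$.

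The bounds hold up to radius $j$, with equality at $j$. So a world violates the query exactly when each later distance from the mark is realized by at most one vertex. This means that the component of $b$, among the edges of $G$ and the pendant edges, is a path starting at $b$. The probability of this event is
$$\sum_P2^{-e(P)}(1-\theta)^{|V(P)|-1}.$$
Here $P$ ranges over the simple paths of $G$ starting at $b$, and $e(P)$ counts the edges of $G$ that meet $P$. Interpolation gives the coefficient of $(1-\theta)^{n-1}$, which is $2^{-|E(G)|}$ times the required number. ∎

*Proof of Theorem 4.7.* We use Ladner's delayed diagonalization [Lad75]. Let $\mathcal M_1,\mathcal M_2,\dots$ enumerate the oracle machines with polynomial clocks. Starting from $\gamma=(1)$, run the following two phases for $i=1,2,\dots$. In each phase, $\gamma$ denotes the sequence at the start of that phase.

1. Search exhaustively for a TID on which $\mathcal M_i$, with a trivial oracle, does not compute $\mathrm{PQE}(Q_{\gamma^+})$. After each step of the search, append the last value plus $1$ to the sequence.
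2. Search exhaustively for an input on which $\mathcal M_i$, with oracle $\mathrm{PQE}(Q_{\gamma^\infty})$, does not compute #SAT. If the search takes $T\ge1$ steps, then append the last value plus $T$.

Both searches terminate, by Lemma 9.2 and the assumption FP ≠ #P. Let $g$ be the resulting infinite sequence.

The first search takes at least as many steps as the number $n$ of vertices in the TID that it finds. Thus $g$ and $\gamma^+$ agree up to radius $n$, and both exceed $n$ afterwards. The two queries agree on all worlds of this TID. Hence $\mathcal M_i$ with a trivial oracle does not compute $\mathrm{PQE}(Q_g)$.

In the second search, each oracle call has at most $T$ vertices, and all values of $g$ after $\gamma$ exceed $T$. So the oracles for $Q_g$ and $Q_{\gamma^\infty}$ agree on these calls. Hence $\mathcal M_i$ does not reduce #SAT to $\mathrm{PQE}(Q_g)$.

Finally, a value appended after $t$ search steps in total equals $t+1$. Running the construction for $n$ steps therefore reveals all values of $g$ that are at most $n$. These suffice to evaluate $Q_g$ on $n$ vertices, so $Q_g$ is decidable in polynomial time. ∎

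## 10. Conclusions

Every non-hierarchical monotone query has #P-hard probabilistic evaluation, in any arity. The method gives dichotomies for the monotone queries that are closed under homomorphisms from their hierarchical models, and for all monotone queries on unlabeled undirected graphs. Unless FP = #P, there is no such dichotomy for all monotone queries.

The criterion of Theorem 4.2 is sufficient but not necessary, and we have not classified the remaining queries. Three questions stand out. First, does a dichotomy hold for Datalog with disequalities? That language contains the query of Proposition 9.1, whereas our intermediate query uses unbounded counting. Second, does one hold for all monotone queries with connected minimal models? The intermediate query has a disconnected minimal model, formed by two marks. Third, does Theorem 4.2 remain true when the common probability is fixed to $1/2$?
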